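\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\cY{\mathcal{Y}}
\def\cM{\mathcal{M}}
\def\bR{\mathbb{R}}
\def\eps{\varepsilon}
\def\dif{\mathrm{d}}
\def\var{\operatorname{var}}
\def\pr{\operatorname{pr}}
\def\trel{t_{\mathrm{rel}}}

\begin{document}

\title{Data augmentation for truncated normal models\\ with few imputed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many points must be imputed to turn Bayesian inference for a truncated model into inference for the untruncated one. The scheme of Rao, Lin and Dunson imputes the proposals discarded by a rejection sampler, on average $1/Z-1$ per observation at acceptance probability $Z$. Let $L=1+\log(1/Z)$. For a multivariate normal truncated to any set of positive measure, we give an exact scheme that imputes on average $O(L)$ points per observation if the covariance is known, and $O(L^2)$ if it is not. It accesses the set only through membership tests, $O(1/Z)$ per observation on average. The constants are large, but depend on neither the set nor the dimension. Among exact schemes that do not use the prior, both numbers of points have the optimal order in the worst case over sets. For a fixed set, we also identify the smallest possible number of points per observation in the large-sample limit. For countable normal mixtures truncated to a set with nonempty interior, no such scheme imputes fewer points on average than the original one.
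\end{abstract}

\section{Introduction}

A truncated distribution arises when draws from a density $q(x\mid\theta)$ are recorded only if they fall in a set $S$. Each observation then contributes a factor $1/Z(\theta)$ to the likelihood, where $Z(\theta)$ is the probability of $S$. This factor destroys conjugacy, and usually cannot be evaluated.

\cite{rao} remove it by imputing the draws that missed $S$. Once these are added to the data, any posterior sampler for the untruncated model can be used unchanged. The price is $1/Z(\theta)-1$ imputed points per observation on average, a number that can grow exponentially with the dimension. These points also tie each value of $\theta$ to the previous one, so that the Markov chain moves slowly. Rao, Lin and Dunson close by suggesting that the rejected proposals might be capped or shared between observations, at the expense of exactness.

We ask how far the augmentation can be reduced with no loss of exactness, and find that for normal models the reduction is exponential. Our idea is to generate many proposals from a small block of draws, using randomness that does not involve $\theta$, and to impute only the block. A Bernoulli factory corrects for the dependence between the proposals. With $L=1+\log\{1/Z(\theta)\}$, the expected number of points per observation falls to $O(L)$ when only the mean is unknown, and to $O(L^2)$ when the covariance is unknown too (Theorem~\ref{thm:main}). The expected number of membership tests stays $O\{1/Z(\theta)\}$. For known covariance and a log-concave prior we bound the effect on mixing. In one example the relaxation time drops from exponential to at most linear in the dimension.

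We also show where the improvement stops, among exact schemes that do not use the prior. There are sets for which $L$ and $L^2$ points are necessary up to constants (Theorem~\ref{thm:lower}). For each fixed set, the lower bound behind this statement is attained in both normal models as the sample size grows, though by a scheme that is not a practical algorithm (Theorem~\ref{thm:limit}). For countable normal mixtures truncated to a hypercube, which is how \cite{rao} model flow-cytometry data, their scheme has exactly the smallest possible expected size (Proposition~\ref{prop:mix}).

\section{Imputation rules}

Let $q(x\mid\theta)$ be a strictly positive density, and let $a(x)\in[0,1]$ be a measurable acceptance function that does not depend on $\theta$ and is not almost everywhere zero. We observe $X=(x_1,\ldots,x_n)$, drawn independently from
\[
p(x\mid\theta)=\frac{a(x)q(x\mid\theta)}{Z(\theta)},\qquad Z(\theta)=\int a(x)q(x\mid\theta)\,\dif x .
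\]
Truncation is the case $a=1_S$. To \emph{test} a point $y$ is to evaluate $a(y)$ and let $y$ pass with that probability. For a finite list of points $\cY$, write $K=|\cY|$ and $q(\cY\mid\theta)=\prod_{y\in\cY}q(y\mid\theta)$.

An \emph{imputation rule} is a family of distributions $R_\theta$ over finite lists, with expectations $E_\theta$. It may depend on $X$ and $a$, but not on the prior $p(\dif\theta)$. It defines a Markov chain: draw $\cY\sim R_\theta$, and then draw $\tilde\theta$ from the untruncated posterior, proportional to $q(X\mid\tilde\theta)q(\cY\mid\tilde\theta)p(\dif\tilde\theta)$. The rule is \emph{exact} if this chain preserves the true posterior for every prior that makes the latter proper. Imputed points need not lie outside $S$, nor resemble draws from the model.

Our constructions use the first half of the following proposition, and our lower bounds use the second. All proofs are in the appendices.

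\begin{proposition}\label{prop:exact}
A rule is exact if, for a measure $\nu$ not depending on $\theta$,
\begin{equation}\label{eq:form}
R_\theta(\dif\cY)=Z(\theta)^n\,q(\cY\mid\theta)\,\nu(\dif\cY).
\end{equation}
Every exact rule satisfies, for all $\theta$ and $\theta'$,
\begin{equation}\label{eq:identity}
E_\theta\left\{\frac{q(\cY\mid\theta')}{q(\cY\mid\theta)}\right\}=\left\{\frac{Z(\theta)}{Z(\theta')}\right\}^n .
\end{equation}
\end{proposition}

Under \eqref{eq:form}, the draw of $\tilde\theta$ can be replaced by any Markov kernel that preserves the untruncated posterior. The \emph{rejection rule} of \cite{rao} tests draws from $q(\cdot\mid\theta)$ until $n$ have passed, and returns those that failed. It satisfies \eqref{eq:form} with $\nu(\dif\cY)=\prod_{y\in\cY}\{1-a(y)\}\dif y$, and has $n+E_\theta K=n/Z(\theta)$.

\section{Bayesian inference for truncated normal models}

\subsection{Sampling by recycling a block of proposals}

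We consider two models on $\bR^d$. In Model~1, $q$ is the $\mathcal N(\theta,I)$ density; any known covariance reduces to this case. In Model~2, $q$ is the $\mathcal N(\mu,\Sigma)$ density with both parameters unknown.

A \emph{block} is an $N\times d$ matrix $Y$, with rows $y_1,\ldots,y_N$ and mean $\bar y$. To \emph{refresh} it in Model~1, replace $y_i$ by $\bar y+g_i-\bar g$, where the $g_i$ are independent standard normal vectors. In Model~2, replace $Y$ by $OY$, where $O$ is uniform among the orthogonal matrices fixing $\mathbf 1=(1,\ldots,1)^T$. Neither operation uses $\theta$, and both preserve the law of a block of independent draws from $q(\cdot\mid\theta)$.

A \emph{derived proposal} from $Y$ is the last row of a refreshed copy of $Y$, with new randomness each time. Let $\zeta(Y)$ be the probability that it passes a test. For a block drawn from $q(\cdot\mid\theta)$, the mean of $\zeta(Y)$ is $Z(\theta)$. Set
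\[
N_j=2j+2\quad\text{in Model 1},\qquad N_j=64j^2+2\quad\text{in Model 2}.
\]
For blocks of this size, dropping a row after a refresh rarely lowers $\zeta$ by much.

\begin{lemma}\label{lem:stable}
Let $j\ge1$, and let $Y$ be any fixed block of $N_j$ rows with $\zeta(Y)\ge2^{-j}$. Let $W$ consist of the first $N_j-1$ rows of a refreshed copy of $Y$. Then
$\pr\{\zeta(W)<\zeta(Y)/2\}\le2^{-j}$.
\end{lemma}

Put $M=2^j$. To \emph{search} a block $W$ at level $j$, draw $m$ uniformly from $\{0,\ldots,M-1\}$ and test up to $m$ derived proposals, stopping if one passes. The search is \emph{empty} if none passes. Define
\[
\psi_j(z)=\sum_{m=0}^{M-1}(1-z)^m\le\min(M,1/z).
\]
A search is empty with probability $\psi_j\{\zeta(W)\}/M$, and uses at most $\psi_j\{\zeta(W)\}$ tests on average.

A block $Y$ of $N_j$ rows now defines a coin. Refresh a copy of $Y$, and split it into $W$ and a last row $y$. Test $y$, and if it passes, search $W$ at level $j$. The coin shows heads if $y$ passes and the search is empty. Its probability of heads, $c_j(Y)$, satisfies
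\begin{equation}\label{eq:promise}
Mc_j(Y)=E\big[a(y)\,\psi_j\{\zeta(W)\}\mid Y\big]\le3\qquad\text{for every }Y.
\end{equation}
To see this, note that $E\{a(y)\mid Y\}=\zeta(Y)$. If $\zeta(Y)<1/M$, the expectation is below $1$. Otherwise the event $\zeta(W)\ge\zeta(Y)/2$ contributes at most $2$, and by Lemma~\ref{lem:stable} its complement contributes at most $1$.

The bound \eqref{eq:promise} allows us to amplify the coin. Let $\gamma>1$ and $0<\eps<1$. Given flips of a coin with unknown probability $c\le(1-\eps)/\gamma$, the Bernoulli factory of \citet[Theorem~1]{huber} returns a flip with probability exactly $\gamma c$, using at most $9.5\gamma/\eps$ input flips on average. Algorithm~\ref{alg:main} applies it with $\gamma=M/4$ and $\eps=1/4$, after a pilot step that makes $M$ comparable to $1/Z(\theta)$.

\begin{algorithm}[ht]
\caption{Imputing the points for one observation}\label{alg:main}
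\begin{tabular}{p{1.5cm}p{13cm}}
\textbf{Input:} & The current parameter $\theta$, and a way to test points\\
\textbf{Output:} & A list $\cY$, initially empty\\ \hline
\end{tabular}
\begin{enumerate}
\item Start two empty blocks. For $i=1,2,\ldots$, extend each to $N_i-1$ rows with draws from $q(\cdot\mid\theta)$, and test $2^i$ derived proposals from each. Stop after the first stage $J$ at which some test is passed, and add the rows of both blocks to $\cY$.
\item Set $j=J+3$ and $M=2^j$. Draw a new block $Y$ of $N_j$ rows from $q(\cdot\mid\theta)$. Use the Bernoulli factory to flip a coin with probability of heads $Mc_j(Y)/4$.
\item On tails, add the rows of $Y$ to $\cY$ and return to step 1.
\item On heads, discard $Y$. Draw new blocks $W$ of $N_j-1$ rows from $q(\cdot\mid\theta)$, searching each once at level $j$, until a search is empty. Add the rows of this last block to $\cY$, and stop.
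\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
In either model, pooling $n$ independent runs of Algorithm~\ref{alg:main} gives a rule of the form \eqref{eq:form}. There is an absolute constant $C$ such that, for every $d$, $a$ and $\theta$, the expected number of tests is at most $Cn/Z(\theta)$, and
\[
E_\theta K\le CnL\quad\text{in Model 1},\qquad E_\theta K\le CnL^2\quad\text{in Model 2},
\]
where $L=1+\log\{1/Z(\theta)\}$.
\end{theorem}

The probability of heads is $Z(\theta)$ times a second intractable quantity, and step 4 samples from a distribution normalized by that same quantity. The two cancel, leaving the single factor $Z(\theta)$ that \eqref{eq:form} asks of each observation. No bound on $Z(\theta)$ needs to be known, and $S$ need not be convex or connected. Since observations are treated separately, each may have its own mean and its own set, as in truncated regression.

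\subsection{Related work}

Treating truncated draws as missing data is classical; see \cite{dlr}. Rejected proposals were used as auxiliary variables by \cite{beskos} and \cite{adams}, before the general treatment of \cite{rao}. The exchange algorithm \citep{murray} and Bernoulli factory chains \citep{stumpf} are also exact, but they work by accepting or rejecting a proposed parameter, and do not restore the untruncated posterior. Reducing missing information to speed up a chain is the theme of \cite{vandyk}.

The work closest to ours in aim accepts some approximation. \cite{sudyanti} limit the number of rejections in truncated normal mixtures, and \cite{akande} impute a fraction of the rejected records in a categorical model and reweight them. We know of no earlier exact rule for general sets whose size is of smaller order than $1/Z$, and of no earlier lower bound on the size of such rules.

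Several ingredients come from elsewhere. Producing many trials from a short seed is standard in derandomization \citep{chor}, and the refresh in Model~2 is that of rotation tests \citep{langsrud}. In Model~1, Lemma~\ref{lem:stable} is a direct use of the reverse hypercontractive inequality of \cite{borell}, in the manner of \cite{mossel}. In Model~2 it adapts the equator sampling theorem of \citet[Theorem~5.1]{klartag}, and its proof, to a latitude near the equator. Theorem~\ref{thm:lower} below is a counterpart of the bound of \cite{wald} on expected sample sizes.

\section{Lower bounds}

Let $q(x\mid\theta)=\exp\{\theta^TT(x)-A(\theta)\}$ be a minimal exponential family with open natural parameter space $\Theta$. Both normal models are of this kind. Write $D_q(\theta,\theta')=\mathrm{KL}\{q(\cdot\mid\theta)\,\|\,q(\cdot\mid\theta')\}$, and define $D_p$ in the same way. With $E_p$ and $E_q$ denoting expectations under $p(\cdot\mid\theta)$ and $q(\cdot\mid\theta)$, set
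\[
\kappa(\theta)=\max\left\{\sup_{\theta'\ne\theta}\frac{D_p(\theta,\theta')}{D_q(\theta,\theta')},\ \sup_f\frac{E_pf}{E_qf}\right\}.
\]
Here $f$ ranges over the nonzero affine functions of $T(x)$ that are nonnegative for all $x$. The choice $f=1$ gives $\kappa\ge1$. Letting $\theta'\to\theta$ gives
\begin{equation}\label{eq:varratio}
\var_p(v^TT)\le\kappa(\theta)\var_q(v^TT)\qquad\text{for all }v.
\end{equation}

\begin{theorem}\label{thm:lower}
In such a family, every exact rule has $n+E_\theta K\ge n\kappa(\theta)$ for all $n$ and $\theta$. In particular, in either normal model and any dimension, there are sets of standard normal probability $z$ for which every exact rule has, at the standard normal parameter and as $z\to0$,
\[
E_\theta K\ge\{2-o(1)\}\,n\log(1/z)\ \text{ in Model 1},\qquad
E_\theta K\ge\{\tfrac12-o(1)\}\,n\log^2(1/z)\ \text{ in Model 2}.
\]
\end{theorem}

Both orders in Theorem~\ref{thm:main} are therefore sharp, even against rules that know the set and have unlimited computation. Applied to the rejection rule, the theorem shows that $\kappa(\theta)\le1/Z(\theta)$. For large samples, $\kappa$ is the exact answer, and one sequence of rules attains it at all parameter values.

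\begin{theorem}\label{thm:limit}
In either normal model, fix $d$ and $a$. There are rules of the form \eqref{eq:form}, one for each $n$, such that $E_\theta K/n\to\kappa(\theta)-1$ for every $\theta$.
\end{theorem}

These rules use $\kappa$ and integrals under the truncated distribution, so the theorem says what is possible without supplying an efficient algorithm. Suppose that $S$ is convex in Model~1. Then $\log Z$ is concave \citep{prekopa}, so $D_p\le D_q$. Since nonnegative affine functions on $\bR^d$ are constant, $\kappa=1$. Thus $o(n)$ imputed points on average can serve the entire sample, and the sharing suggested by \cite{rao} can be made exact. Their other suggestion, a hard cap, cannot.

\begin{proposition}\label{prop:cap}
In either normal model, let $a=1_S$, where $S$ and its complement have positive Lebesgue measure. For every exact rule and every $\theta$, the distribution of $K$ has unbounded support.
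\end{proposition}

\section{Convergence properties}

Under \eqref{eq:form}, the chain over $\theta$ is reversible and has a nonnegative spectrum. Write $\trel$ for its relaxation time, the reciprocal of its spectral gap. We work in Model~1, with a log-concave prior density on an open convex set $\Theta_0$ and a proper posterior. The likelihood is log-concave for any $a$, so the posterior has a finite Poincar\'e constant $C_P$. This is the least number such that $\var(f\mid X)\le C_PE(|\nabla f|^2\mid X)$ for all locally Lipschitz $f$.

\begin{theorem}\label{thm:gap}
Under these assumptions, every rule of the form \eqref{eq:form} satisfies
\[
\frac{C_P}{\sup_{\Theta_0}E_\theta\{(n+K)^{-1}\}}\ \le\ \trel\ \le\ 1+C_P\sup_{\Theta_0}E_\theta(n+K).
\]
\end{theorem}

The size of the completed dataset thus controls mixing from both sides. Let $Z_{\min}$ and $Z_{\max}$ be the infimum and supremum of $Z$ on $\Theta_0$, and let $n\ge2$. For the rejection rule, the negative binomial identity $E_\theta\{(n-1)/(n+K-1)\}=Z(\theta)$ gives
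\[
\trel\ge(n-1)C_P/Z_{\max}.
\]
For Algorithm~\ref{alg:main}, Theorem~\ref{thm:main} gives
\[
\trel\le1+(C+1)nC_P\{1+\log(1/Z_{\min})\}.
\]

As an example, let $S$ be the positive orthant and let the prior be uniform on $(-1,1)^d$. Then $\Phi(-1)^d\le Z\le\Phi(1)^d$, with $\Phi$ the standard normal distribution function. The posterior is a product. The negative log density of each factor has second derivative equal to $n$ times a truncated normal variance, which lies in $[c,1]$ for an absolute $c>0$. Hence $C_P\le1/(cn)$, and Algorithm~\ref{alg:main} has $\trel=O(d)$, uniformly in $n$ and the data.

Now suppose that the unconstrained maximum likelihood estimate of $\theta_1$ lies in $[-1,1]$. The upper bound on the second derivative shows that the posterior density of $\theta_1$ is at most $(en)^{1/2}$. Its variance, and hence $C_P$, is then at least $1/(12en)$. The rejection rule therefore has $\trel\ge\Phi(1)^{-d}/66$.

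\section{Truncated mixture models}

The savings above rely on the form of the normal family. They disappear when the model can move mass freely into $S$.

\begin{proposition}\label{prop:mix}
Let $g$ be a density such that the model contains $(1-\eps)q(\cdot\mid\theta)+\eps g$ for all small $\eps>0$. Then every exact rule satisfies
\[
n+E_\theta K\ge\frac{n}{Z(\theta)}\int a(x)g(x)\,\dif x .
\]
\end{proposition}

Take the model of all countable normal mixtures, on which a Dirichlet process prior lives, and a set $S$ with nonempty interior. A narrow normal density $g$ centred in the interior makes the integral arbitrarily close to one. Thus $E_\theta K\ge n\{1/Z(\theta)-1\}$ for every $n$ and $\theta$, and the rejection rule is exactly optimal.

For computation, \cite{rao} use $50$ components, and the imputed points carry component labels. The proposition applies there too, with $g$ an existing component whose weight is increased. If component $c$ gives probability $s_c$ to $S$, no exact rule can shrink the expected size of their completed dataset below the fraction $\max_cs_c$ of its present value.

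\section{Discussion}

We determined the worst-case order of the number of points needed to undo a truncation exactly. Per observation and as $Z\to0$, it is $\log(1/Z)$ for a normal mean, $\log^2(1/Z)$ for a normal mean and covariance, and $1/Z$ for countable normal mixtures.

Algorithm~\ref{alg:main} reduces the number of imputed points, but not the number of tests per iteration. We have not tuned its constants or studied it numerically. In Model~1 our proof allows $48\log_2(1/Z)+384$ points and about $5\times10^4/Z$ tests per observation, so the bounds show a benefit only under severe truncation. The assumption that $a$ does not depend on $\theta$ excludes the matrix Langevin and Gaussian process examples of \cite{rao}. We leave open the analogous questions for those models, a version of Theorem~\ref{thm:gap} for Model~2, and an efficient rule attaining Theorem~\ref{thm:limit}.

\appendix
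\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Under \eqref{eq:form}, the measure $q(X\mid\theta)q(\cY\mid\theta)p(\dif\theta)\nu(\dif\cY)$ has $\theta$-marginal proportional to the posterior. The two steps of the chain are its two conditionals, so the rule is exact.

For the second claim, take a prior on $\{\theta,\theta'\}$. Let $s>0$ be the prior odds of $\theta'$ multiplied by $q(X\mid\theta')/q(X\mid\theta)$, and put $\Lambda=q(\cY\mid\theta')/q(\cY\mid\theta)$. The posterior odds are $s\{Z(\theta)/Z(\theta')\}^n$. Given $\cY$, the chain selects $\theta'$ with probability $s\Lambda/(1+s\Lambda)$. Balancing the flows between the two states gives
\[
E_\theta\left(\frac{\Lambda}{1+s\Lambda}\right)=\left\{\frac{Z(\theta)}{Z(\theta')}\right\}^nE_{\theta'}\left(\frac1{1+s\Lambda}\right).
\]
Let $s\downarrow0$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
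Write $N=N_j$, $z=\zeta(Y)$, $\sigma=(1-1/N)^{1/2}$ and $t=-1/(N-1)$. Let $y$ be the last row of the refreshed block. In each model we find a random vector $v$, a function $h$ with values in $[0,1]$, and an averaging operator $U$, such that $a(y)=h(v)$ and $\zeta(W)=Uh(v)$. Thus $Eh(v)=z$. Norms and inner products refer to the law of $v$.

Let $b$ be the indicator of $\{Uh<z/2\}$ and let $w=Eb(v)$, so that $\langle Uh,b\rangle\le zw/2$. We suppose that $w>2^{-j}$ and derive the opposite inequality.

\emph{Model 1.} Here $y=\bar y+\sigma v$ with $v$ standard normal, and $W$ has mean $\bar y+\sigma tv$. Since $1-1/(N-1)=\sigma^2(1-t^2)$, a derived proposal from $W$ is $\bar y+\sigma v'$, where $v'=tv+(1-t^2)^{1/2}g$ and $g$ is an independent standard normal vector. Take $h(v)=a(\bar y+\sigma v)$ and $Uh(v)=E\{h(v')\mid v\}$.

The inequality of \cite{borell} states that $E\{b(v)h(v')\}\ge\|b\|_r\|h\|_r$ for nonnegative $b$ and $h$, with $r=1-|t|$. The sign of $t$ is immaterial, by reflection. We have $h^r\ge h$ and $1/r=1+1/(2j)$. Therefore
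\[
\langle Uh,b\rangle\ge zw\,(zw)^{1/(2j)}>zw/2 .
\]

\emph{Model 2.} Let $\Omega$ be the unit sphere of $\mathbf 1^\perp\subset\bR^N$, and write the last coordinate vector as $\mathbf 1/N+\sigma e$ with $e\in\Omega$. Then $y=\bar y+\sigma Y^Tv$, where $v=O^Te$ is uniform on $\Omega$. A derived proposal from $W$ is $(OY)^T\omega$, with $\omega$ uniform among the unit vectors that have coordinate sum one and last coordinate zero. These are the vectors $\mathbf 1/N+\sigma e'$ with $e'\in\Omega$ and $e^Te'=t$. We can therefore take $h(v)=a(\bar y+\sigma Y^Tv)$, and let $Uh(v)$ be the average of $h$ over $\{v'\in\Omega:v^Tv'=t\}$.

By \cite{nelson}, a polynomial $f$ of degree $\ell$ in a standard normal vector $g$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_r\le(r-1)^{\ell/2}\|f\|_2\qquad(r\ge2).
\end{equation}
For homogeneous $f$ the same holds on any sphere. This is because $f(g)=|g|^\ell f(g/|g|)$ has independent factors, and the $L^r$ norm of $|g|^\ell$ is at least its $L^2$ norm.

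Let $h_\ell$ and $b_\ell$ be the spherical harmonic components of degree $\ell$. For $1\le\ell\le2j$, put $r=1+2j/\ell$. H\"older's inequality and \eqref{eq:hyper} give
$\|h_\ell\|_2^2=\langle h,h_\ell\rangle\le z^{1-1/r}(2j/\ell)^{\ell/2}\|h_\ell\|_2$.
Since $z^{-1/r}\le2^{\ell/2}$, and the same argument applies to $b$,
\begin{equation}\label{eq:level}
\|h_\ell\|_2\le z(4j/\ell)^{\ell/2},\qquad\|b_\ell\|_2\le w(4j/\ell)^{\ell/2}.
\end{equation}

The operator $U$ commutes with rotations, so it multiplies harmonics of degree $\ell$ by a scalar $\lambda_\ell$. Choose orthonormal coordinates on $\mathbf 1^\perp$, and apply $U$ to $(v_1+iv_2)^\ell$ at the first basis vector. This gives
\[
\lambda_\ell=E\big[\{t+i(1-t^2)^{1/2}\xi\}^\ell\big],
\]
where $\xi$ is one coordinate of a uniform unit vector in $\bR^{N-2}$. Thus $\lambda_1=t$, and $|\lambda_\ell|\le m_\ell$, where $m_\ell=E[\{t^2+(1-t^2)\xi^2\}^{\ell/2}]$ is nonincreasing in $\ell$. For $\ell\ge2$, Minkowski's inequality and the degree-one case of \eqref{eq:hyper} give
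\[
m_\ell^{2/\ell}\le t^2+\frac{\ell-1}{N-2}\le\frac{\ell}{64j^2}.
\]
Use \eqref{eq:level} for degrees up to $2j$. For the rest, use $|\lambda_\ell|\le m_{2j}$ and $\|h\|_2\|b\|_2\le(zw)^{1/2}\le2^jzw$. We obtain
\[
\frac{|\langle Uh,b\rangle-zw|}{zw}\le\frac{4j}{N-1}+\sum_{\ell=2}^{2j}(4\ell)^{-\ell/2}+2^j(32j)^{-j}\le\frac1{16}+\frac15+\frac1{16}<\frac12 .
\]
Again $\langle Uh,b\rangle>zw/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat one run. Call a pass from step 1 to step 3 or 4 a round; rounds are independent and identically distributed. Write $Z=Z(\theta)$, and let $G_j(\theta)$ be the mean of $\psi_j\{\zeta(W)\}$ for a block $W$ of $N_j-1$ draws from $q(\cdot\mid\theta)$. Refreshing a block of independent draws gives independent draws. Averaging \eqref{eq:promise} over $Y$ therefore shows that, for every $j\ge1$,
\begin{equation}\label{eq:heads}
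E\{2^jc_j(Y)\}=Z\,G_j(\theta)\le3 .
\end{equation}

\emph{The pilot step.} Each derived proposal passes with marginal probability $Z$, so $\pr(J\le i)\le2^{i+2}Z$. If $J>i$, all tests at stage $i$ fail in two independent blocks. Since $(1-z)^{2^i}\le\psi_i(z)/2^i$, equation \eqref{eq:heads} gives $\pr(J>i)\le\{3/(2^iZ)\}^2$. With $i_0=\lceil\log_2(3/Z)\rceil$, it follows that $\pr(J>i_0+i)\le4^{-i}$ for $i\ge0$. Hence
\begin{equation}\label{eq:pilot}
E(J)\le i_0+4/3,\qquad E(J^2)=O(i_0^2),\qquad E(2^J)\le3\cdot2^{i_0}\le18/Z .
\end{equation}

\emph{The number of rounds.} Given $J$, the probability of heads is $ZG_j(\theta)/4$. As $\psi_j$ is convex on $[0,1]$, this is at least $Z\psi_j(Z)/4\ge(1-e^{-MZ})/4$. The bound on $\pr(J\le i)$ gives $\pr(MZ\le x)\le x/2$, so $MZ$ is stochastically larger than a uniform variable on $(0,2)$. Each round is therefore the last with probability at least $(1+e^{-2})/8$, and there are at most $8$ rounds on average.

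\emph{Exactness.} Given the rows drawn in step 1, the decision to stop does not involve $\theta$. The joint density of $J$ and the retained rows $V$ is thus $q(V\mid\theta)$ times a function free of $\theta$. Given $J$, tails with block $Y$ has density $q(Y\mid\theta)\{1-Mc_j(Y)/4\}$. Heads with final block $W$ has density
\[
\frac{Z(\theta)G_j(\theta)}4\times\frac{q(W\mid\theta)\psi_j\{\zeta(W)\}}{G_j(\theta)}=Z(\theta)\,q(W\mid\theta)\,\frac{\psi_j\{\zeta(W)\}}4 .
\]
Almost surely exactly one round ends in heads. Multiplying these densities, and summing over the number of rounds and their values of $J$, gives \eqref{eq:form} with $n=1$.

\emph{Cost.} A round adds at most $3N_{J+3}$ points. By Wald's identity, $E_\theta K\le24E(N_{J+3})$, and \eqref{eq:pilot} gives both size bounds.

Given $J$, step 1 uses at most $M/2$ tests. By \eqref{eq:promise}, one flip of the $c_j(Y)$ coin uses at most $4$ tests on average, so step 2 uses at most $4\times9.5M$ on average. Step 4 makes $M/G_j(\theta)$ searches on average, each of mean cost at most $G_j(\theta)$. A round thus uses at most $40E(M)=320E(2^J)$ tests on average. Wald's identity and \eqref{eq:pilot} complete the proof.
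\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $k=E_\theta K$ is finite. Put $B=A+\log Z$, so that $\nabla A=E_qT$ and $\nabla B=E_pT$. For $\theta'=\theta+\delta$, write $\Delta A=A(\theta')-A(\theta)$, and similarly $\Delta B$. Then $D_q=\Delta A-\delta^T\nabla A(\theta)$ and $D_p=\Delta B-\delta^T\nabla B(\theta)$.

With $T(\cY)=\sum_{y\in\cY}T(y)$, the ratio in \eqref{eq:identity} is $\Lambda=\exp\{\delta^TT(\cY)-K\Delta A\}$. The positive part of $\delta^TT(\cY)$ is at most $\Lambda+K|\Delta A|$, which is integrable. This holds for all small $\delta$, so $T(\cY)$ is integrable. Jensen's inequality applied to \eqref{eq:identity} gives
\[
F(\delta)=(n+k)\Delta A-n\Delta B-\delta^TE_\theta T(\cY)\ge0 .
\]
Since $F(0)=0$, its gradient vanishes at zero, that is, $E_\theta T(\cY)=(n+k)E_qT-nE_pT$. Substituting back,
\begin{equation}\label{eq:kl}
F(\delta)=(n+k)D_q(\theta,\theta')-nD_p(\theta,\theta')\ge0 .
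\end{equation}
For a nonnegative affine function $f$ of $T$, the same formula for $E_\theta T(\cY)$ gives
\[
0\le E_\theta\sum_{y\in\cY}f(y)=(n+k)E_qf-nE_pf .
\]
Together these prove that $n+k\ge n\kappa(\theta)$.

In Model~1, take $S=\{|x_1|\ge c_1\}$ with probability $z$. Then $\var_p(x_1)\ge c_1^2\sim2\log(1/z)$, while $\var_q(x_1)=1$. In Model~2, take $S=\{|x_1|\ge c_1\}\cup\{|x_1|\le c_0\}$, each part having probability $z/2$. Then $\var_p(x_1^2)\ge(c_1^2-c_0^2)^2/4\sim\log^2(1/z)$, while $\var_q(x_1^2)=2$. Apply \eqref{eq:varratio} in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
By an affine change of coordinates, assume that $\theta$ gives the standard normal distribution. Varying only the mean $\mu$ in \eqref{eq:identity},
\[
Z(\mu)^n\,E_\theta\exp\Big(\mu^T\sum_{y\in\cY}y-K\mu^T\mu/2\Big)=Z(0)^n .
\]
If $K$ is bounded, then $\sum_{y\in\cY}y$ has all exponential moments, so the expectation is an entire function of $\mu\in\mathbb C^d$. Also $Z(\mu)=Z(0)e^{-\mu^T\mu/2}\varphi(\mu)$, where $\varphi$ is the moment generating function of $p(\cdot\mid\theta)$. This is entire, with $|\varphi(\mu)|\le e^{|\mu|^2/2}/Z(0)$.

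The identity extends to $\mathbb C^d$, so $\varphi$ has no zeros. By Hadamard's factorization theorem, $s\mapsto\varphi(sv)$ is the exponential of a polynomial of degree at most two, for each $v\in\bR^d$. Thus $p(\cdot\mid\theta)$ is a normal density. It cannot vanish on the complement of $S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Work under the joint posterior of $(\theta,\cY)$. By \cite{liu},
\[
\trel=\sup_f\frac{\var f(\theta)}{E\var\{f(\theta)\mid\cY\}}=\frac1{1-\rho^2},
\]
where $\rho$ is the maximal correlation between $\theta$ and $\cY$.

Given $\cY$, the density of $\theta$ is a log-concave function times a normal density with covariance $I/(n+K)$. Such a density has Poincar\'e constant at most $1/(n+K)$ \citep{brascamp}. Hence $E\var(f\mid\cY)\le E[|\nabla f(\theta)|^2E_\theta\{(n+K)^{-1}\}]$, which gives the lower bound.

For the upper bound, assume that $H=\sup_{\Theta_0}E_\theta(n+K)$ is finite. Under \eqref{eq:form}, the quantity in \eqref{eq:kl} equals $\mathrm{KL}(R_\theta\|R_{\theta'})$. This divergence, in either direction, is therefore at most $H|\delta|^2/2$ for $\theta,\theta'\in\Theta_0$. For bounded $g$, Pinsker's inequality shows that $\bar g(\theta)=E_\theta g(\cY)$ is Lipschitz. The variational inequality for relative entropy gives, for $s>0$,
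\[
s\{\bar g(\theta+\delta)-\bar g(\theta)\}\le H|\delta|^2/2+\log E_\theta e^{s\{g-\bar g(\theta)\}} .
\]
Put $s=c|\delta|$, let $\delta\to0$ along $\nabla\bar g(\theta)$, and optimize over $c>0$. This yields $|\nabla\bar g(\theta)|^2\le H\var(g\mid\theta)$ almost everywhere. The Poincar\'e inequality now gives $\var\bar g\le C_PH(\var g-\var\bar g)$. Bounded functions are dense in $L^2$, so $\rho^2\le C_PH/(1+C_PH)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Put $s=\int a(x)g(x)\,\dif x$, and let $\theta'$ index the contaminated density. The ratio in \eqref{eq:identity} is at least $(1-\eps)^K\ge1-\eps K$, and $Z(\theta')=(1-\eps)Z(\theta)+\eps s$. Therefore
\[
\eps E_\theta K\ge1-[1+\eps\{s/Z(\theta)-1\}]^{-n}.
\]
Divide by $\eps$ and let $\eps\downarrow0$.
\end{proof}

\section{The large-sample rule}

We prove Theorem~\ref{thm:limit}, using the notation of the proof of Theorem~\ref{thm:lower}. That theorem supplies the lower limit, so only the upper limit is needed.

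\paragraph{Preliminaries.}
Let $d_T$ be the dimension of $T$, and let $\cM=\nabla A(\Theta)$, the interior of the convex hull of the range of $T$. In both models, for $k>d$, the statistic $T(\cY)$ of $k$ draws lies in $k\cM$ almost surely. Conversely, each point of $k\cM$ is the statistic of a measurably chosen list of $k$ points.

Let $f_{k,\theta}$ be the density of this statistic. For large $k$ it is bounded and continuous, and positive exactly on $k\cM$, by the normal and Wishart formulas. The local limit theorem \citep[Theorem~19.1]{bhattacharya} states that the standardized density then converges uniformly to the standard normal density. The convergence is also uniform in $\theta$, since by affine equivariance the standardized statistics for different $\theta$ differ in law by an orthogonal map.

By Taylor's theorem and convexity, for $u$ in a compact subset of $\Theta$ and some $c>0$,
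\begin{equation}\label{eq:growth}
D_q(u,\theta)\ge c\min(|\theta-u|^2,|\theta-u|)\qquad(\theta\in\Theta).
\end{equation}

We also need that $\kappa$ is upper semicontinuous. Its second term is continuous, being the maximum of a continuous ratio over a compact set of normalized coefficients. For the first term, let $u_i\to u$ and $\theta_i\ne u_i$, and pass to a subsequence. If $\theta_i\to u$, Taylor's theorem and \eqref{eq:varratio} bound the upper limit of $D_p(u_i,\theta_i)/D_q(u_i,\theta_i)$ by $\kappa(u)$. If $\theta_i$ stays away from $u$, replacing $u_i$ by $u$ changes both divergences by $o(1+|\theta_i|)$. By \eqref{eq:growth} this is $o\{D_q(u,\theta_i)\}$, and the same bound follows.

\paragraph{An acceptance probability for a block.}
Fix $0<\eps<1/3$, a compact set $\Gamma\subset\Theta$, and a radius $r$. For $u\in\Gamma$, set
\[
m=\lceil\eps n\rceil,\qquad k=\lceil n\{\kappa(u)-1+\eps\}\rceil,\qquad N=n+k+m .
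\]
The ratio $N/n$ is bounded on $\Gamma$, because $\kappa\le1/Z$. By \eqref{eq:varratio}, the matrix $V=(1+k/n)\nabla^2A(u)-\nabla^2B(u)$ is positive definite. With $\xi\sim\mathcal N(0,V)$, define
\[
\tau=(n+k)\nabla A(u)-n\nabla B(u)+n^{1/2}\xi .
\]

For large $n$, we have $\tau\in k\cM$ whenever $u\in\Gamma$ and $|\xi|\le r$. Indeed, let $f$ be affine, nonnegative on $\cM$, and of unit gradient. The second term of $\kappa$ gives $kf(\tau/k)\ge\eps nf\{\nabla A(u)\}-rn^{1/2}$. This is positive for large $n$, since $f\{\nabla A(u)\}$ is at least the distance from $\nabla A(\Gamma)$ to the complement of $\cM$. So no hyperplane separates $\tau/k$ from $\cM$.

Let $X'$ consist of $n$ draws from $p(\cdot\mid u)$, independent of $\xi$, and put
\[
g_u(s)=E\big[f_{m,u}\{s-\tau-T(X')\};\ |\xi|\le r\big].
\]
This vanishes outside $N\cM$. On $N\cM$, define $\alpha_u=(1-\eps)g_u/f_{N,u}$.

With $\delta=\theta-u$ and $\Delta A=A(\theta)-A(u)$, we have the tilting formula $f_{N,\theta}(s)=f_{N,u}(s)\exp(\delta^Ts-N\Delta A)$. It gives $\int\alpha_uf_{N,\theta}=(1-\eps)\beta_u(\theta)$, where
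\begin{align}
\beta_u(\theta)&=\{Z(\theta)/Z(u)\}^n\,E\big(e^{\delta^T\tau-k\Delta A};\ |\xi|\le r\big)\label{eq:beta1}\\
&=E\big(e^{n^{1/2}\delta^T\xi};\ |\xi|\le r\big)\exp\{nD_p(u,\theta)-(n+k)D_q(u,\theta)\}\label{eq:beta2}\\
&\le\exp\{rn^{1/2}|\delta|-\eps nD_q(u,\theta)\}.\label{eq:beta3}
\end{align}
The last line uses the first term of $\kappa$.

We claim that for all large $n$, $\alpha_u(s)\le1$ for every $u\in\Gamma$ and $s\in N\cM$. Suppose not, and take violations along a sequence $n\to\infty$ on which $u$ and $k/n$ converge. Let $\hat\theta$ solve $N\nabla A(\hat\theta)=s$. We tilt both densities to $\hat\theta$, a device familiar from conditional limit theorems \citep{diaconis}. With the uniform local limit theorem, this gives for large $n$
\[
\frac{g_u(s)}{f_{N,u}(s)}\le\frac{\sup_xf_{m,\hat\theta}(x)}{f_{N,\hat\theta}(s)}\,\beta_u(\hat\theta)\le2(N/m)^{d_T/2}\beta_u(\hat\theta).
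\]
If $n^{1/2}|\hat\theta-u|\to\infty$ along a subsequence, the right side tends to zero by \eqref{eq:growth} and \eqref{eq:beta3}, a contradiction.

Otherwise we may assume that $n^{-1/2}\{s-N\nabla A(u)\}$ converges, say to $x$. Write $\phi_Q$ for the $\mathcal N(0,Q)$ density, evaluate all matrices at their limits, and let $Q=\eps\nabla^2A+\nabla^2B$. The variables $n^{-1/2}\{T(X')-n\nabla B(u)\}$ converge in law to $\mathcal N(0,\nabla^2B)$, since their moment generating functions converge. The local limit theorem therefore gives
\[
\lim n^{d_T/2}g_u(s)=E\{\phi_Q(x-\xi);\ |\xi|\le r\}\le\phi_{Q+V}(x)=\lim n^{d_T/2}f_{N,u}(s),
\]
because $Q+V=(\lim N/n)\nabla^2A$. Thus $\limsup\alpha_u(s)\le1-\eps$, again a contradiction. The claim follows.

\paragraph{The rule.}
Draw and retain $m$ points from $q(\cdot\mid\theta)$, and let $u$ be their maximum likelihood estimate under $q$. If $u\notin\Gamma$, append the output of the rejection rule and stop. Otherwise draw a block $Y$ of $N$ points, and flip a coin with probability of heads $\alpha_u\{T(Y)\}$.

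On tails, retain $Y$ and append the output of the rejection rule. On heads, discard $Y$, draw $\tau$ from its law restricted to $|\xi|\le r$ and tilted by $e^{\delta^T\tau}$, and append a list $W$ of $k$ points with $T(W)=\tau$.

By \eqref{eq:beta1}, the outcome of heads followed by $W$ has density
\[
(1-\eps)\{Z(\theta)/Z(u)\}^n\,q(W\mid\theta)/q(W\mid u)
\]
with respect to the restriction of the untilted law of $\tau$. Given $u$, that measure is free of $\theta$. The other two branches get their factor $Z(\theta)^n$ from the rejection rule. The rule therefore has the form \eqref{eq:form}.

\paragraph{Its size.}
Let $\Gamma'$ be a compact subset of the interior of $\Gamma$, and put $h=n^{1/2}(\theta-u)$. By Chebyshev's inequality and the smoothness of $(\nabla A)^{-1}$, there is a constant $H$ such that $\pr(|h|\le H)\ge1-\eps$ for all $\theta\in\Gamma'$ and all large $n$. On this event, \eqref{eq:beta2} and Taylor's theorem give, uniformly,
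\[
\beta_u(\theta)=\{1+o(1)\}\pr(|\xi+Vh|\le r\mid u).
\]
The matrices $V$ are bounded, and $H$ does not depend on $r$. We can thus choose $r$ so that $\beta_u(\theta)\ge1-\eps$ on this event for large $n$. Then, with probability at least $1-3\eps$, the coin shows heads and $|u-\theta|\le\eps$.

Write $z_\Gamma=\min_\Gamma Z$. For all large $n$ we have $N\le2n/z_\Gamma$, and so, for all $\theta\in\Gamma'$,
\[
\frac{E_\theta K}n\le\sup_{u\in\Gamma,\ |u-\theta|\le\eps}\kappa(u)-1+3\eps+\frac{9\eps}{z_\Gamma}.
\]
Finally, take compact sets $\Gamma_i$ exhausting $\Theta$, each in the interior of the next. Apply the construction with $\Gamma'=\Gamma_i$, $\Gamma=\Gamma_{i+1}$ and $\eps=z_\Gamma/(i+3)$. It is valid, and the last bound holds, for $n\ge n_i$, where we may take the $n_i$ strictly increasing. Use this rule for $n_i\le n<n_{i+1}$, and the rejection rule for $n<n_1$. Upper semicontinuity gives $\limsup E_\theta K/n\le\kappa(\theta)-1$ for every $\theta$. \qed

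\end{document}
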